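# Quantile Regression Forest Intervals Can Be Arbitrarily Wider Than Out-of-Bag Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zimmerman, Nettleton and Nordman found numerically that quantile regression forest (QRF) intervals tend to be wider than out-of-bag (OOB) intervals unless they undercover. We prove that the gap can be unbounded. In a linear model with Gaussian errors and slightly more than $\log_2 n$ binary predictors, QRF intervals of bounded width have vanishing coverage. This holds for every forest of axis-aligned trees with at most $n$ leaves each, whatever its splitting rule or tuning. In the same model, Breiman's forest is consistent even with fully grown trees, provided *mtry* is small relative to the dimension and unusable draws of variables are repeated. Its OOB interval therefore converges to the oracle interval. In a fixed linear model with $p\ge3$ continuous predictors, QRF intervals from forests that are honest in a strong sense have excess width or undercoverage of order at least $n^{-2/(p+2)}$, whereas OOB intervals from a forest of shifted grids converge polynomially faster. Finally, for bootstrap forests with sufficiently few leaves, we bound QRF width by the geometric mean of the response's standard deviation and the root mean squared prediction error, up to a constant and a remainder. Breiman's forest attains this order.

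**Keywords:** consistency; coverage rate; interval width; lower bounds; random forests.

## 1 Introduction

A random forest (Breiman, 2001) offers two direct routes to a prediction interval. One reads quantiles from the forest's estimate of the conditional response distribution (Meinshausen, 2006). The other attaches quantiles of out-of-bag errors to the point prediction (Johansson et al., 2014; Zhang et al., 2019).

To fix notation, let $\mathcal C_n$ consist of independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$ that is independent of them. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. When $Y=m(X)+e$ with an independent $N(0,\sigma^2)$ error, the *oracle interval* is $m(X)\pm z\sigma$.

Zhang et al. (2019) proved that OOB intervals have asymptotically correct coverage when the errors are additive and the forest is consistent. Their comparison of widths was empirical. In simulations and on 60 datasets, QRF intervals were generally wider, except where they undercovered. They attributed this to the variability of local distribution estimates. Their work leaves open how large the gap can be, and whether better tuning or a better splitting rule would close it.

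We show that the gap can be unbounded, for a reason that no tuning or splitting rule removes. A tree with at most $n$ leaves has limited resolution. Averaging the *predictions* of many trees lets their approximation errors cancel, and the OOB interval benefits. A QRF averages the *distributions* in the leaves, so the same errors survive as spread.

The lower bound that expresses this idea has a short proof. The harder step is to show that the cancellation occurs for Breiman's algorithm, with bootstrap samples, greedy splits and small leaves. We prove it in a model where the error of every individual tree tends to infinity.

Section 2 defines the forests and intervals. Section 3 states the lower bounds, the separating examples and a converse. Section 4 discusses earlier work, and Section 5 records the limits of the results. All proofs are in the Supplemental Materials.

## 2 Constructing the Two Intervals

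### 2.1 Forests and Their Weights

A *tree* partitions $\mathbb R^p$ into at most $n$ leaves by recursive splits of the form $x_j\le c$. It attaches a probability distribution on $\mathbb R$ to each leaf. A *forest* consists of $B$ trees built in any way from $\mathcal C_n$ and independent randomness. Write $A_b(x)$ for the leaf of tree $b$ containing $x$, and $H_{b,A}$ for the distribution attached to its leaf $A$. Set

$$\widehat H(\cdot\mid x)=\frac1B\sum_{b=1}^B H_{b,A_b(x)},\qquad \widehat m(x)=\int y\,\widehat H(dy\mid x).$$

The limit of $n$ leaves is automatic if every leaf contains a training case. Two subclasses will be used.

- In a *bootstrap forest*, each tree has its own bootstrap sample of size $n$, and every leaf contains a bootstrap case. Each $H_{b,A}$ is the empirical distribution of the bootstrap responses in $A$. The splitting rule is arbitrary.
- In an *honest forest*, each $H_{b,A}$ is a weighted empirical distribution of the responses of cases in $A$. Given the training predictors, all partitions and all weights, the errors of the cases with positive weight are independent with their original law. This holds if the splits ignore the responses or are learned on one separate subsample. It is stronger than splitting the sample afresh for each tree.

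### 2.2 Two Forest Algorithms

*Breiman's forest* is the bootstrap forest in Section 2.1 of Zhang et al. (2019). A node is terminal if it has at most *nodesize* bootstrap cases, counted with multiplicity, or if their responses or predictor vectors all coincide. At any other node, *mtry* variables are drawn without replacement, and the split on those variables with the least residual sum of squares is made. Call a variable *admissible* if it is not constant among the cases in the node. The cited description does not say what to do when a draw contains no admissible variable. We repeat the draw.

The *grid forest* with mesh $h\le1$ has $B=n$ trees. Each tree partitions $[0,1]^p$ by a cubic grid of side $h$ with an independent uniform shift. Each cell receives the empirical distribution of its bootstrap responses, or a point mass at zero if it has none.

### 2.3 QRF and OOB Intervals

The QRF interval $\mathcal I^Q$ runs from the $\alpha/2$ quantile to the $1-\alpha/2$ quantile of $\widehat H(\cdot\mid X)$. In particular,

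$$\widehat H(\mathcal I^Q\mid X)\ge1-\alpha. \tag{1}$$

Let $\widehat m_{(i)}$ be the average of the trees whose bootstrap samples omit case $i$, or zero if there are none. Put $D_i=Y_i-\widehat m_{(i)}(X_i)$. We use the symmetric OOB interval $\mathcal I^O=\widehat m(X)\pm\widehat q$, where $\widehat q$ is the empirical $1-\alpha$ quantile of $|D_1|,\dots,|D_n|$. The width of an interval $\mathcal I$ is denoted by $|\mathcal I|$.

## 3 Widths of QRF and OOB Intervals

Our examples have $Y=m(X)+e$, where $m(x)=x_1+\dots+x_p$ and $e\sim N(0,\sigma^2)$ is independent of $X$. We consider two designs.

**(m.1)** $X$ is uniform on $\{-1,1\}^p$, where $p=\lfloor\log_2n\rfloor+r$ for an integer $r\ge1$.

**(m.2)** $X$ is uniform on $[0,1]^p$, where $p$ is fixed.

Following Zhang et al. (2019), Type I coverage is marginal and Type II coverage is conditional on $\mathcal C_n$.

**Theorem 1.** *For every forest, every $\sigma\ge0$ and every $t\ge0$,*

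$$
\mathbb P\{Y\in\mathcal I^Q,\ |\mathcal I^Q|\le t\mid\text{forest}\}\le
\begin{cases}
\dfrac{t+2}{1-\alpha}\sqrt{\dfrac2r}&\text{under (m.1)},\\[3mm]
\dfrac{2t\,n^{1/p}}{1-\alpha}&\text{under (m.2)}.
\end{cases}
$$

The trees may use the responses in any manner, and may even be built with knowledge of $m$. The proof uses only (1), so it also covers the shortest interval of $\widehat H$-mass $1-\alpha$.

We next turn to Breiman's forest under (m.1). Put

$$k=p\ \text{ if } \mathit{mtry}=1,\qquad k=\lfloor(p/\mathit{mtry})^{1/4}\rfloor\ \text{ otherwise},$$

and impose the following conditions.

**(t.1)** $\log_2p\le r\le\sqrt k$.

**(t.2)** $1\le\mathit{nodesize}\le2^r$ and $B\ge k^3$.

**Theorem 2.** *Fix $\sigma>0$ and assume (m.1), (t.1) and (t.2). For all sufficiently large $n$, Breiman's forest satisfies*

$$\mathbb E\{\widehat m(X)-m(X)\}^2+\mathbb E\{\widehat m_{(1)}(X_1)-m(X_1)\}^2\le C\,\frac{r^2}{k},$$

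*where $C$ depends only on $\sigma$.*

For example, take $r=\lceil2\log_2\log_2n\rceil$. The bound tends to zero for any fixed *nodesize* and any $\mathit{mtry}\le p^a$ with fixed $a<1$. By contrast, the proof of Theorem 1 shows that every single tree estimates $m$ with mean squared error at least $(r/2)(1-2^{1-r/2})$, which diverges.

**Corollary 1.** *Consider either of these settings.*

*(a) The conditions of Theorem 2 hold, $r^2/k\to0$, $\mathcal I^O$ comes from Breiman's forest, and $M_n=o(\sqrt r)$.*

*(b) Model (m.2) holds with $\sigma=n^{-\gamma}$ and $1/p<\gamma<1/2$, $\mathcal I^O$ comes from the grid forest with $h=1/\log n$, and $M_n=o(n^{\gamma-1/p})$.*

*Then the endpoints of $\mathcal I^O$ differ from the oracle endpoints by $o_P(\sigma)$. Its Type I coverage tends to $1-\alpha$, as does its Type II coverage in probability. For QRF intervals from any sequence of forests,*

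$$\mathbb P\{Y\in\mathcal I^Q,\ |\mathcal I^Q|\le M_n|\mathcal I^O|\}\to0.$$

In (a), the noise level is fixed, and with $\mathit{mtry}=1$ any $M_n=o\{(\log n)^{1/4}\}$ is allowed for a suitable $r$. In (b), the dimension is fixed and the ratio is polynomial in $n$.

Both distributions change with $n$. This is to be expected, because the ratio of widths tends to one whenever both intervals converge to the oracle. For a fixed distribution, the difference appears in the rate of convergence.

**Theorem 3.** *Assume (m.2) with $\sigma=1$. There are $c,C>0$, depending only on $\alpha$ and $p$, such that the following hold for all sufficiently large $n$.*

*(a) Every honest forest satisfies*

$$\big(\mathbb E|\mathcal I^Q|-2z\big)_++\big(1-\alpha-\mathbb P\{Y\in\mathcal I^Q\}\big)_+\ge c\,n^{-2/(p+2)}.$$

*(b) The grid forest with $h=n^{-1/(p+3)}$ satisfies*

$$\big|\mathbb E|\mathcal I^O|-2z\big|+\big|1-\alpha-\mathbb P\{Y\in\mathcal I^O\}\big|\le C\big(n^{-3/(p+3)}+n^{-1/2}\log n\big).$$

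For $p\ge3$, the bound in (b) is polynomially smaller than the bound in (a). Part (a) is a quantitative form of the pattern that Zhang et al. (2019) observed: a QRF interval must be too wide or must undercover.

The last theorem limits how wide QRF intervals can be. It does not assume an additive model.

**Theorem 4.** *Let $(X,Y)$ have any distribution with $\mathbb EY^4<\infty$, let $n\ge2$, and consider any bootstrap forest. Let $J$ be its expected number of leaves per tree, and put*

$$\eta^2=\frac{J\log(np)}n,\qquad K^4=\mathbb E\max_i(Y_i-\mathbb EY)^4,\qquad \mathrm{RMSE}^2=\mathbb E\{Y-\widehat m(X)\}^2.$$

*For an absolute constant $C$,*

$$\mathbb E|\mathcal I^Q|^2\le\frac8\alpha\,\mathrm{sd}(Y)\,\mathrm{RMSE}+\frac{CK^2\eta}\alpha, \tag{2}$$

$$\mathbb P\{Y\in\mathcal I^Q\}\ge1-2\alpha-\frac{C\eta}\alpha. \tag{3}$$

**Corollary 2.** *Fix $\alpha<1/2$ and $\sigma>0$. Assume (m.1) with $r=\lfloor\sqrt{\log_2n}\rfloor$, and use Breiman's forest with $\mathit{mtry}=1$, $\mathit{nodesize}=2^r$ and $B\ge p^3$. Then $K^2\eta\to0$, $\mathrm{RMSE}\asymp1$, and*

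$$\mathbb E|\mathcal I^Q|^2\asymp\mathrm{sd}(Y)\,\mathrm{RMSE}\asymp\sqrt p.$$

Thus, for a standardized response and a negligible remainder, QRF width is at most of the order of the *square root* of the RMSE. Corollary 2 shows that this order cannot be improved.

## 4 Related Results and Alternative Intervals

### 4.1 Trees and Forests

Tan et al. (2022) proved squared-error lower bounds for single honest trees in additive models, with the exponent that appears in Theorem 3(a). Our counting of leaves follows their idea. Such bounds do not extend to forest point predictions. Arlot and Genuer (2014) and Mourtada et al. (2020) showed that averaging purely random partitions can reduce the order of the bias, and our grid forest is a multivariate version of an example in the former paper. Theorems 1 and 3(a) show that QRF intervals keep the single-tree limitation however many trees are used.

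Liu and Mazumder (2024) and Mei et al. (2024) studied how feature subsampling reduces bias. The consistency proofs for greedy forests by Scornet et al. (2015) and Klusowski and Tian (2024) make the approximation error of individual trees vanish, which is impossible in the setting of Theorem 2. We know of no earlier consistency theorem for Breiman's algorithm in a model where every tree has diverging error. The preprint *Inconsistency of Deep Random Forests* (2026) proves pointwise inconsistency for fixed node size under assumptions that include a predictor density. It does not apply to (m.1).

### 4.2 Mixtures and Calibrated Intervals

Mixtures of calibrated forecasts are known to be overdispersed (Gneiting and Ranjan, 2013). Our bounds quantify the resulting width uniformly over forests. The factor two in (3) is the factor for averages of p-values (Rüschendorf, 1982; Meng, 1994). Theorem 3(b) uses the observation of Lei et al. (2018, Theorem 3.1) that estimation error has only a second-order effect on a symmetric residual interval.

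Conformalized quantile regression (Romano et al., 2019) can move the QRF endpoints inward. The resulting interval need not satisfy (1), so our lower bounds do not apply to it.

## 5 Concluding Remarks

The width advantage reported by Zhang et al. (2019) can be arbitrarily large, even in linear models with Gaussian errors and against the best possible forest for the QRF. Consistency of a forest's point prediction is enough for its OOB interval in these models, but does not even keep its QRF interval bounded.

The results do not say that OOB intervals are always narrower. Theorem 2 does not cover $\mathit{mtry}=p/3$, or software that makes a node terminal after one unusable draw. When $\mathit{mtry}\ge2$, its conditions hold only at extremely large sample sizes. Whether Theorem 3(a) holds for Breiman's splitting rule without honesty remains open.

# Supplemental Materials

## S.1 Proofs of Main Results

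Positive constants $c,C$ may change from line to line. Under (m.1) they depend only on $\alpha$ and $\sigma$, and under (m.2) only on $\alpha$ and $p$. A *subcube* of $\{-1,1\}^p$ is obtained by fixing some coordinates. The remaining coordinates are *free*, and their number is its dimension.

### Proof of Theorem 1

Condition on the forest. If $Y\in\mathcal I^Q$ and $|\mathcal I^Q|\le t$, then (1) gives $\widehat H([Y-t,Y+t]\mid X)\ge1-\alpha$. Markov's inequality and Fubini's theorem yield

$$(1-\alpha)\,\mathbb P\{Y\in\mathcal I^Q,\ |\mathcal I^Q|\le t\}\le\frac1B\sum_b\sum_{A}\sup_y\mathbb P\{X\in A,\ |Y-y|\le t\},$$

where $A$ runs over the leaves of tree $b$. We bound the inner sum for one tree.

Under (m.1), each leaf of positive probability is a subcube. Leaves of dimension below $r/2$ have total probability at most $n2^{r/2-p}\le2^{1-r/2}$. In any other leaf, $m(X)$ is a constant plus a sum of $g\ge r/2$ independent signs. This sum has variance $g$, which gives the single-tree bound stated after Theorem 2. Its atoms are spaced two apart and have mass at most $g^{-1/2}$. Conditioning on $e$ therefore bounds the inner sum by

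$$2^{1-r/2}+(t+1)\sqrt{2/r}\le(t+2)\sqrt{2/r}.$$

Under (m.2), a leaf meets $[0,1]^p$ in a box of some volume $v_A$, which has a side of length at least $v_A^{1/p}$. Conditioning on $e$ and the other coordinates bounds its term by $2t\,v_A^{1-1/p}$. Hölder's inequality gives $\sum_Av_A^{1-1/p}\le n^{1/p}$. □

### Proof of Theorem 2

The argument lets the upper levels of a tree be arbitrary. Near the bottom, so few variables remain admissible that the greedy rule rarely has a choice. Averaging over these last splits removes both the approximation error and the noise.

To treat both predictions together, let $T$ be the prediction function of one tree grown from $n$ bootstrap draws out of $n_1\in\{n-1,n\}$ cases. Let $\mathcal D$ denote those cases with their multiplicities, and put $\ell=3r$. For large $n$, (t.1) gives $\ell\le k$.

For a vertex $x$ and an ordered $\ell$-tuple $V$ of distinct coordinates, let $C_V(x)$ be the subcube through $x$ with free coordinates $V$. Start with the bootstrap cases in $C_V(x)$ and scan $V$ in order, using this rule:

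> If more than *nodesize* cases remain and at least one agrees with $x$ in the current coordinate, discard those that disagree.

Let $\widetilde e_i$ be $e_i$ clipped to $[-\sigma p,\sigma p]$. Define $\xi_V(x)$ as the average of $m(X_i)+\widetilde e_i-m(x)$ over the survivors, or zero if $C_V(x)$ contains no bootstrap case. We use the following lemma, whose proof follows this one.

**Lemma 1.** *For large $n$, there is an event $\mathcal G$, determined by $\mathcal D$ and of probability at least $1-2^{-p}$, on which:*

*(i) $\widetilde e_i=e_i$ for every $i$;*

*(ii) every subcube of dimension $\ell$ contains more than nodesize bootstrap cases;*

*(iii) for every subcube $A$ of dimension $k$ and all $\ell$-tuples $V,V'$ of its free coordinates,*

$$2^{-k}\sum_{x\in A}\xi_V(x)\xi_{V'}(x)\le C\big(|V\cap V'|+p^{-1}\big).$$

*Step 1: the upper levels.* Work on $\mathcal G$. Distinct cases have distinct responses almost surely. By (ii), every node of dimension greater than $k$ is therefore split. The first $p-k$ levels of the tree, denoted by $\mathcal T$, partition the cube into subcubes of dimension $k$. Condition on $\mathcal D$ and $\mathcal T$. Fix one of these subcubes $A$ and a vertex $x\in A$.

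*Step 2: uniform splits.* Suppose first that each split within $A$ uses a uniformly chosen admissible variable, and call the resulting prediction $T^\circ(x)$. A variable that is inadmissible at a node remains so at its descendants. Hence $T^\circ(x)$ can be generated by applying the scanning rule to the cases in $A$ along a uniform permutation of its $k$ free coordinates.

Let $V$ be the last $\ell$ entries of that permutation. By (ii), the cases remaining after the first $k-\ell$ entries are exactly those in $C_V(x)$. By (i), $T^\circ(x)-m(x)=\xi_V(x)$. Two independent uniform tuples satisfy $\mathbb E|V\cap V'|=\ell^2/k$, so (iii) gives

$$2^{-k}\sum_{x\in A}\{\mathbb E_V\xi_V(x)\}^2\le Cr^2/k. \tag{S.1}$$

*Step 3: greedy splits.* Write $q=\mathit{mtry}$. A nonterminal node within $A$ has $g\le k$ admissible variables. Reveal the drawn variables one at a time. If the first admissible variable appears in position $s$, the expected number of further admissible variables in the draw is

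$$\frac{(q-s)(g-1)}{p-s}\le\frac{(q-1)k}p,$$

with the left side read as zero when $s=q$. Thus the accepted draw contains two or more admissible variables with probability at most $(q-1)k/p$. When it contains exactly one, that variable is uniform among the admissible ones and must be used.

The path of $x$ within $A$ has at most $k$ splits. We can therefore couple $T(x)$ and $T^\circ(x)$ so that they differ with probability at most $(q-1)k^2/p\le k^{-2}$. Let $M_A$ be the largest $|e_i|$ among the cases in $A$. Both predictions are within $2k+M_A$ of $m(x)$, so

$$\big|\mathbb E\{T(x)\mid\mathcal D,\mathcal T\}-m(x)-\mathbb E_V\xi_V(x)\big|\le2k^{-2}(2k+M_A). \tag{S.2}$$

*Step 4: averaging.* On $\mathcal G$, let $M=M_A$ for the subcube $A$ containing $X$. Off $\mathcal G$, let $M=0$. The subcubes are disjoint and each has probability $2^{k-p}$, so

$$\mathbb E\exp\{M^2/(4\sigma^2)\}\le1+2^{k-p}\sum_i\mathbb E\exp\{e_i^2/(4\sigma^2)\}\le1+\sqrt2\,2^k.$$

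Jensen's inequality gives $\mathbb EM^2\le Ck$.

In all cases $|T(X)-m(X)|\le2p+\max_i|e_i|$, and this bound has fourth moment at most $Cp^4$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $Cp^22^{-p/2}$ to the second moments below. Together with (S.1) and (S.2), this yields

$$\mathbb E\big[\mathbb E\{T(X)\mid\mathcal D,\mathcal T,X\}-m(X)\big]^2\le Cr^2/k,\qquad \mathbb E\{T(X)-m(X)\}^2\le Ck^2.$$

By Jensen's inequality, the first bound remains true when we condition only on the $n_1$ cases and $X$. Given these, the trees are independent and identically distributed. An average of $B'\ge1$ trees therefore has mean squared error at most $Cr^2/k+Ck^2/B'$.

Taking $n_1=n$ and $B'=B\ge k^3$ proves the bound for $\widehat m$. For $\widehat m_{(1)}$, condition on which trees omit case 1 and take $n_1=n-1$. Their number $B'$ is binomial with success probability at least $1/4$, so $\mathbb E(1/B';B'\ge1)\le C/B$. The event $B'=0$ contributes at most $p(3/4)^B\le C/k$, because $B\ge k^3\ge(\log_2p)^6$. □

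### Proof of Lemma 1

Since $n\le2^p$, part (i) fails with probability at most $2^{p+1}e^{-p^2/2}$.

For (ii) and (iii), consider a Poisson model with a Poisson$(n_1)$ number of cases, each having an independent Poisson$(n/n_1)$ multiplicity. Conditioning on $n_1$ cases and total multiplicity $n$ recovers $\mathcal D$. By Stirling's formula, the conditioning event has probability at least $1/(8n)$. It suffices to bound failure probabilities in the Poisson model and multiply them by $8n$. In that model, the data at different vertices are independent and identically distributed.

The number of cases with positive multiplicity in an $\ell$-dimensional subcube is Poisson with mean at least $4^r/2$. It is at most $2^r$ with probability at most $e^{-c4^r}\le e^{-cp^2}$. There are at most $3^p$ subcubes, which handles (ii).

For (iii), fix $A,V,V'$ and write

$$\xi_V(x)=-2\sum_{j\in V}x_ja_j+\bar e.$$

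Here $a_j\in[0,1]$ is the fraction of survivors that disagree with $x$ in coordinate $j$, and $\bar e$ is their average clipped error. All are zero if there are no survivors. Define $a'_j$ and $\bar e'$ from $V'$ in the same way.

Sign changes of the coordinates preserve the joint law of the predictors, multiplicities and errors. Hence the law of $(a,a',\bar e,\bar e')$ does not depend on $x$. The scanning rule ignores the errors, and the clipped errors are centered, so $\mathbb Ea_j\bar e'=\mathbb Ea'_j\bar e=0$. Averaging over $x\in A$ removes the products $x_jx_{j'}$ with $j\ne j'$ and leaves

$$\mathbb E\,2^{-k}\sum_{x\in A}\xi_V(x)\xi_{V'}(x)=4\sum_{j\in V\cap V'}\mathbb Ea_ja'_j+\mathbb E\bar e\bar e'.$$

The last term is at most $\sigma^2$ times the probability that $C_V(x)\cap C_{V'}(x)$ contains a case. If $V\cap V'$ is empty, this intersection is $\{x\}$ and the probability is at most $n2^{-p}\le2/p$. Otherwise it is at most $1\le|V\cap V'|$. The expectation is thus at most $C(|V\cap V'|+p^{-1})$.

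Now partition $A$ into subcubes with free coordinates $V\cup V'$. For large $n$ there are at least $2^{k-6r}\ge2^{9r}\ge p^9$ of them. The average of $\xi_V\xi_{V'}$ over each depends only on the data in that subcube and is bounded in absolute value by $Cp^2$. By Hoeffding's inequality, the average over $A$ exceeds its mean by more than $1/p$ with probability at most $e^{-cp^3}$.

There are at most $3^pp^{6r}$ triples $(A,V,V')$, and $r\le\sqrt p$. After multiplication by $8n$, all the failure probabilities sum to at most $2^{-p}$ for large $n$. □

### Proof of Corollary 1

For the grid forest we need a second lemma, proved below.

**Lemma 2.** *Assume (m.2) with $\sigma\le1$. For the grid forest, $\widehat m(X)-m(X)=\Delta'+\Delta''$, where*

$$\mathbb E(\Delta')^2\le\frac C{nh^p},\qquad |\Delta''|\le ph,\qquad \mathbb P(\Delta''\ne0)\le2ph.$$

*The same holds for $\widehat m_{(1)}(X_1)-m(X_1)$.*

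By Theorem 2 in setting (a), and by Lemma 2 in setting (b), both estimation errors are $o_P(\sigma)$. For each $\delta>0$, the fraction of indices with $|D_i-e_i|>\delta\sigma$ therefore has expectation tending to zero. The $e_i/\sigma$ are independent standard normal variables. It follows that the empirical distribution function of the $|D_i|/\sigma$ converges in probability to $2\Phi(t)-1$ at each $t>0$. Hence $\widehat q/\sigma\to z$ in probability.

This proves the claim about the endpoints. Since $e$ is independent of $X$ and the fitted forest, the coverage claims follow by bounded convergence. Finally, $\mathbb P\{|\mathcal I^O|>3z\sigma\}\to0$, and Theorem 1 with $t=3z\sigma M_n$ gives the last assertion. □

### Proof of Lemma 2

Again use $n$ bootstrap draws from $n_1\in\{n-1,n\}$ cases, with multiplicities $N_i$. These satisfy $\mathbb E\sum_iN_i^2\le3n$. Fix a grid cell $A$ of probability $\pi>0$, and put $m_A=\mathbb E\{m(X)\mid X\in A\}$ and $S=\sum_{X_i\in A}N_i$. Then

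$$\mathbb ES=n\pi,\qquad \operatorname{Var}S\le3n\pi,\qquad \mathbb E\Big\{\sum_{X_i\in A}N_i(Y_i-m_A)\Big\}^2\le Cn\pi.$$

The event $S\ge n\pi/2$ therefore contributes at most $C/(n\pi)$ to the mean squared difference between the cell's prediction and $m_A$. Its complement has probability at most $12/(n\pi)$. Given the multiplicities and cell memberships, the mean squared difference is always at most $C$. Summing over the at most $(2+1/h)^p$ cells gives

$$\mathbb E\{T(X)-m_{A(X)}\}^2\le C/(nh^p).$$

By convexity, the same bound holds after averaging this difference over trees.

Given $X$, the remaining terms $m_{A_b(X)}-m(X)$ are independent across trees and bounded by $ph$. Let $\Delta''$ be their common conditional mean. If $X$ is farther than $h$ from the boundary, the center of its cell is uniform on $X+[-h/2,h/2]^p$, so $\Delta''=0$ by linearity. The average of these terms differs from $\Delta''$ by at most $C/n$ in mean square. For the OOB prediction, condition on the trees omitting case 1, as at the end of the proof of Theorem 2. □

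### Proof of Theorem 3(a)

We may assume $\mathbb E|\mathcal I^Q|<\infty$. In Steps 1–3, condition on the training predictors, partitions, weights and $X$, and subtract $m(X)$ from all responses. Then

$$\widehat H=\sum_iw_i\delta_{Y_i},\qquad Y_i=\mu_i+e_i,\qquad |\mu_i|\le p,$$

where the sum is over cases of positive weight and the $e_i$ are independent standard normal variables. Write $\mathcal I^Q=[L,U]$ and $\bar H=\mathbb E\widehat H$. We use the same symbols for distributions and their distribution functions. Define

$$v=\sum_iw_i\mu_i^2,\qquad s^2=\sum_iw_i^2,\qquad d=|L+z|+|U-z|,\qquad \rho^2=\mathbb E\min(d^2,1),$$

and let $\kappa=\Phi(U)-\Phi(L)-(1-\alpha)$. With $\phi$ the standard normal density,

$$U-L-2z-\frac{\kappa}{\phi(z)}=\int_{[L,U]\triangle[-z,z]}\Big|1-\frac{\phi(y)}{\phi(z)}\Big|\,dy\ge c\min(d^2,1). \tag{S.3}$$

Indeed, the integrand is at least $c\min\{1,\big||y|-z\big|\}$, and the symmetric difference has length at least $\min(d,2z)$.

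*Step 1: $s^2\le C\rho^2$.* Let $t_0$ solve $\bar H(t_0)=1-\alpha/2$, so that $|t_0|\le z+p$. For $|t-t_0|\le1$, the centered sum $Z=\widehat H(t)-\bar H(t)$ has $\mathbb EZ^2\ge cs^2$ and $\mathbb EZ^4\le Cs^4$. Hölder's inequality gives $\mathbb EZ_+=\mathbb EZ_-\ge cs$. By the Paley–Zygmund inequality, there is $c_1\in(0,1)$ such that each of the events $Z\ge c_1s$ and $Z\le-c_1s$ has probability at least $c_1$.

The function $\bar H$ is $1/2$-Lipschitz. Taking $t=t_0\mp c_1s$ shows that each of the events $U\le t_0-c_1s$ and $U>t_0+c_1s$ has probability at least $c_1$. One of them forces $|U-z|\ge c_1s$, which proves the claim.

*Step 2: $\mathbb Ed^2\le C\rho^2$.* For $t$ beyond a sufficiently large constant, $\bar H(t)\ge1-\alpha/4$. Chebyshev's inequality then gives

$$\mathbb P(U>t)\le Cs^2\{1-\Phi(t-p)\}.$$

The same bound holds for $\mathbb P(L<-t)$. Integrating the tails gives $\mathbb Ed^2\le C\rho^2+Cs^2$, and Step 1 applies.

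*Step 3: $cv\le\mathbb E\kappa+C\rho^2$.* Put $\pi_i=\mathbb P(U=Y_i)$ and $\pi_i'=\mathbb P(L=Y_i)$. The endpoint $U$ is a Lipschitz function of the errors, with $\partial U/\partial e_i=\mathbf 1\{U=Y_i\}$ almost everywhere. Gaussian integration by parts gives $\pi_i=\mathbb E\{(U-z)e_i\}$. Bessel's inequality then yields $\sum_i\pi_i^2\le\mathbb Ed^2$, and likewise $\sum_i(\pi'_i)^2\le\mathbb Ed^2$.

As a function of $Y_i$ alone, $U$ is $Y_i$ clipped to an interval $[U_i^-,U_i^+]$. Its endpoints, possibly infinite, depend only on the other responses. Consequently,

$$\mathbb P(Y_i<U)=\mathbb P(Y_i<U_i^-)=\mathbb E\Phi(U_i^--\mu_i)\le\mathbb E\Phi(U-\mu_i).$$

Using the upper clipping endpoint for $L$ gives $\mathbb P(Y_i\le L)\ge\mathbb E\Phi(L-\mu_i)$ in the same way. By (1), Cauchy–Schwarz and Steps 1 and 2,

$$1-\alpha\le\mathbb E\bar H([L,U])+\sum_iw_i(\pi_i+\pi_i')\le\mathbb E\bar H([L,U])+C\rho^2. \tag{S.4}$$

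For $|\mu|\le p$, consider

$$\Phi(U-\mu)-\Phi(L-\mu)-\Phi(U)+\Phi(L).$$

At $(L,U)=(-z,z)$ this is at most $-c\mu^2$, and it is $|\mu|$-Lipschitz in each endpoint. Averaging with weights $w_i$ gives

$$\bar H([L,U])\le1-\alpha+\kappa-cv+d\sqrt v\le1-\alpha+\kappa-cv/2+Cd^2.$$

Combining this with (S.4) and Step 2 proves the claim.

*Step 4: removing the conditioning.* From now on, expectations are unconditional. Put $\omega=\mathbb E|\mathcal I^Q|-2z$ and $\bar\kappa=\mathbb P\{Y\in\mathcal I^Q\}-(1-\alpha)$. By (S.3), $c\,\mathbb E\rho^2\le\omega-\bar\kappa/\phi(z)$, and in particular $\bar\kappa\le\phi(z)\omega$. Steps 1 and 3 now give

$$\mathbb E(v+s^2)\le C\{\omega_++(-\bar\kappa)_+\}. \tag{S.5}$$

*Step 5: the geometry of the leaves.* For a box $A\subset[0,1]^p$, we have $\operatorname{Var}\{m(X)\mid X\in A\}=\operatorname{diam}(A)^2/12$. Hence, for any fixed $x'\in A$,

$$\mathbb E\big(\|x'-X\|^2\mid X\in A\big)\le12\,\mathbb E\big[\{m(x')-m(X)\}^2\mid X\in A\big].$$

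Each tree's weights are constant on its leaves. Averaging over cases, leaves and trees gives $\mathbb E\sum_iw_i\|X_i-X\|^2\le12\bar v$, where $\bar v=\mathbb Ev>0$.

Put $R^2=48\bar v$. By Markov's inequality, with probability at least $1/2$, at least half the weight lies within distance $R$ of $X$. With probability at least $3/4$, at most $4n(2R)^p$ cases lie that close. When both events occur, Cauchy–Schwarz gives $s^2\ge1/\{16n(2R)^p\}$. Therefore

$$\mathbb E(v+s^2)\ge\bar v+\frac c{n\bar v^{p/2}}\ge c\,n^{-2/(p+2)}.$$

Together with (S.5), this proves (a). □

### Proof of Theorem 3(b)

Let $\mathcal F$ be generated by the training predictors, grids and bootstrap samples. Given $\mathcal F$, the OOB errors form a Gaussian vector $D=a+(I-W)\mathbf e$. Here $|a_i|\le p$, and $W$ is nonnegative with zero diagonal and row sums at most one. Thus $D_i=e_i+\Delta_i$, with $\Delta_i$ conditionally independent of $e_i$. Define

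$$\widehat R=\frac1n\sum_i\mathbb E(\Delta_i^2\mid\mathcal F),\qquad \theta^2=\frac1{n^2}\sum_j\Big(1+\sum_iW_{ij}\Big)^2.$$

Let $\widehat G$ be the empirical distribution function of the $|D_i|$, and let $G(t)=2\Phi(t)-1$ for $t\ge0$. The function $u\mapsto\mathbb P(|e+u|\le t)$ is even and has second derivative bounded by one. Hence

$$|\mathbb P(|e+u|\le t)-G(t)|\le u^2, \tag{S.6}$$

and so $|\mathbb E\{\widehat G(t)\mid\mathcal F\}-G(t)|\le\widehat R$.

For a jointly Gaussian pair, the absolute correlation between square-integrable functions of its two components is at most the absolute correlation of the pair (Gebelein, 1941). Since $\operatorname{Var}(D_i\mid\mathcal F)\ge1$,

$$\operatorname{Var}\{\widehat G(t)\mid\mathcal F\}\le n^{-2}\sum_{i,i'}|\operatorname{Cov}(D_i,D_{i'}\mid\mathcal F)|\le\theta^2.$$

The slope of $G$ is bounded below on $[z/2,3z/2]$. Chebyshev's inequality therefore gives

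$$\mathbb P(|\widehat q-z|>u\mid\mathcal F)\le C\theta^2/u^2\qquad\text{for } C\widehat R\le u\le z/2.$$

Also $\widehat q^{\,2}\le(\alpha n)^{-1}\sum_iD_i^2$, so $\mathbb E(\widehat q^{\,2}\mid\mathcal F)\le C$. Integrate the tail bound up to $z/2$ and use Cauchy–Schwarz beyond it. This gives

$$\mathbb E(|\widehat q-z|\mid\mathcal F)\le C(\widehat R+\theta). \tag{S.7}$$

If $C\widehat R>z/2$, the moment bound alone gives (S.7).

Lemma 2 gives $\mathbb E\widehat R\le C\{(nh^p)^{-1}+h^3\}\le Cn^{-3/(p+3)}$. To bound $\theta$, Chernoff bounds show that, outside an event of probability $O(1/n)$:

- every case is out of bag for at least $B/5$ trees;
- every multiplicity is at most $C\log n$;
- every cell with $n_A\ge C\log n$ training cases has at least $n_A/2$ bootstrap cases.

Suppose case $j$ has multiplicity $N_j>0$ in one tree, and its cell has $n_A$ training cases and $S_A$ bootstrap cases. The total weight on case $j$ in that tree's predictions at all training points is $N_jn_A/S_A$. This is at most $2N_j$ in a large cell and at most $n_A$ in a small one. Every column sum of $W$ is therefore at most $C\log n$. Since $\theta\le2$ always, $\mathbb E\theta\le Cn^{-1/2}\log n$.

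The width bound follows from (S.7). By (S.6), the coverage differs from $1-\alpha$ by at most $\mathbb E\{\widehat m(X)-m(X)\}^2+\mathbb E|\widehat q-z|$. Lemma 2 bounds the first term. □

### Proof of Theorem 4

Let $P$ be the law of $(X,Y)$, and let $P_b^*$ be the empirical law of bootstrap sample $b$. Put

$$\epsilon_b=\sum_A\sup_S|P_b^*(A\times S)-P(A\times S)|,$$

where $A$ runs over the leaves of tree $b$ and $S$ over half-lines, $\mathbb R$ and the empty set.

Let $\mathcal E_j$ consist of all sets $\bigcup_A(A\times S_A)$ formed in this way from trees with $j$ leaves. Separating positive and negative discrepancies shows that $\epsilon_b\le2\sup_{E\in\mathcal E_j}|P_b^*(E)-P(E)|$ when tree $b$ has $j$ leaves. Counting tree shapes, splits and half-lines shows that $\mathcal E_j$ picks out at most $N=\{8p(n+1)^2\}^j$ subsets of any $n$ points.

For such a class, the uniform deviation of an empirical measure based on $n$ independent draws exceeds $u$ with probability at most $8Ne^{-nu^2/32}$ (Devroye et al., 1996, Theorem 12.5). Apply this to the training sample, and then conditionally to the bootstrap sample. A union bound over $j$ shows that, with probability at least $1-Ce^{-t}$,

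$$\sup_{E\in\mathcal E_j}|P_b^*(E)-P(E)|^2\le C\{j\log(np)+t\}/n\qquad\text{for all }j.$$

Integrating over $t$ gives

$$\frac1B\sum_b\mathbb E\epsilon_b^2\le C\eta^2. \tag{S.8}$$

*Width.* Subtract $\mathbb EY$ from all responses and predictions. Given the forest and $X$, draw $Y^*$ from $\widehat H(\cdot\mid X)$ independently of $Y$. This distribution has mass at least $\alpha/2$ at or beyond each endpoint of $\mathcal I^Q$. Its second moment about any point is therefore at least $\alpha|\mathcal I^Q|^2/4$, and

$$\frac\alpha4\,\mathbb E|\mathcal I^Q|^2\le\mathbb E(Y^*-Y)^2=\mathbb E(Y^*)^2-\mathbb EY^2+2\,\mathbb E\big[Y\{Y-\widehat m(X)\}\big].$$

The last term is at most $2\,\mathrm{sd}(Y)\,\mathrm{RMSE}$. The quantity $\mathbb E(Y^*)^2$ is the expected average over $b$ of

$$\sum_AP(A\times\mathbb R)\int y^2\,dH_{b,A}.$$

Replacing $P$ by $P_b^*$ changes this sum by at most $\epsilon_b\max_iY_i^2$. The new sum is the bootstrap second moment, whose expectation is $\mathbb EY^2$. Cauchy–Schwarz and (S.8) give $\mathbb E(Y^*)^2-\mathbb EY^2\le CK^2\eta$, which proves (2).

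*Coverage.* Condition on the forest, and let $F_A$ be the law of $Y$ given $X\in A$. The triangle inequality gives

$$\sum_A\mathbb P(X\in A)\sup_S|H_{b,A}(S)-F_A(S)|\le2\epsilon_b.$$

If $Y$ lies below $\mathcal I^Q$, then $\widehat H((-\infty,Y]\mid X)\le\alpha/2$. The indicator of $u\le\alpha/2$ is bounded by the convex, $(2/\alpha)$-Lipschitz function $\psi(u)=(2/\alpha)(\alpha-u)_+$. Given $X\in A$, the variable $F_A((-\infty,Y])$ is stochastically at least uniform, so its image under $\psi$ has mean at most $\alpha$.

By convexity, the probability that $Y$ lies below the interval is at most $\alpha+(4/\alpha)B^{-1}\sum_b\epsilon_b$. The same argument with $[Y,\infty)$ handles the upper side. Taking expectations and using (S.8) proves (3). □

### Proof of Corollary 2

Conditions (t.1) and (t.2) hold for large $n$, with $k=p$ and $r\asymp\sqrt p$. Theorem 2 gives $\sigma^2\le\mathrm{RMSE}^2\le\sigma^2+C$. Also $\mathrm{sd}(Y)=(p+\sigma^2)^{1/2}$ and $K\le Cp$.

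Put $d_0=\lfloor\log_2n\rfloor-r+4$. A subcube with $d_0$ fixed coordinates contains at most $2^{r-3}$ training cases in expectation. Apply Chernoff's bound to the training sample and then to the bootstrap sample. Except with probability $2\cdot3^pe^{-c2^r}\le1/n$, every such subcube has at most $2^r$ bootstrap cases, and the tree then has depth at most $d_0$. Hence $J\le2^{d_0}+1\le17n2^{-r}$. It follows that $\eta\to0$ and $K^2\eta\le Cp^{5/2}2^{-r/2}\to0$.

Inequality (2) now gives $\mathbb E|\mathcal I^Q|^2\le C\sqrt p$. By (3), the coverage is at least $1-2\alpha-o(1)$. Theorem 1 with $t=c\sqrt r$, for sufficiently small $c$, then gives

$$\mathbb P\{|\mathcal I^Q|>c\sqrt r\}\ge(1-2\alpha)/2$$

for large $n$. Thus $\mathbb E|\mathcal I^Q|^2\ge c\sqrt p$. □
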